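# From many inputs to one: the asymptotic minimax error of blind deconvolution with an incoherent filter and a Gaussian subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the recovery of a filter $h\in\mathbb R^L$ and an input $\mathbf Cm$ from a single noiseless circular convolution. The matrix $\mathbf C$ is a known $L\times K$ Gaussian matrix, drawn independently of $(h,m)$, and the only assumption on the filter is a known bound $\mu$ on its Fourier coherence. Cosse showed that about $\sqrt K$ inputs of comparable energy permit exact recovery when $L\gtrsim K^{3/2}\mu^2$, up to logarithms. We determine what remains possible once the hypothesis on the number of inputs is deleted. For $K\ge2$, $\mu$ bounded away from $1$ and $\kappa=(K-1)\mu^2/L\to0$, the minimax relative squared error for $hm^T$ is $(1+o(1))\kappa/\Lambda(\mu)$. Here $\Lambda(\mu)=\sup_{\nu\ge0}(j_\nu^2-\mu^2\nu^2)$ and $j_\nu$ is the first positive zero of the Bessel function $J_\nu$. For the direction of $m$, the minimax squared error is smaller by a factor $\log(1/\kappa)$. The lower bound applies to every estimator. It combines the van Trees inequality with an oracle that removes the singularities of the likelihood. The upper bound is attained, to any fixed relative accuracy, by a polynomial-time estimator built on the frequencies where the input nearly vanishes.

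## 1 Introduction

In *blind deconvolution* with diverse inputs, one observes
$$y_n=h*\mathbf C_nm_n,\qquad n=1,\dots,N,$$
where the $\mathbf C_n$ are known $L\times K$ Gaussian matrices and $h\in\mathbb R^L$, $m_n\in\mathbb R^K$ are unknown. Cosse [1] imposes no subspace, sparsity or non-vanishing condition on $h$. His theorem gives exact recovery by nuclear norm minimization when, up to logarithms,
$$L\gtrsim K^{3/2}\mu_h^2,\qquad N\gtrsim K^{1/2}\mu_m^2 .$$
The coherence $\mu_h$ measures the peak of the spectrum of $h$, and $\mu_m$ measures the imbalance between the energies of the inputs.

We ask how much of this conclusion survives without the second hypothesis. The extreme case $N=1$ has $L$ equations and $L+K-1$ unknowns, so exact recovery is lost. We show that approximate recovery is not, and we compute the smallest possible error together with its leading constant.

### 1.1 The single frame experiment

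Section 1.1 of [1] motivates the use of several inputs by an experiment. Given one frame, the convex program leaves a ghost of the image in the recovered filter, and this is attributed to ill-posedness. Indeed, almost any candidate input explains the data, since one can divide by its spectrum to obtain a matching filter.

For Gaussian subspaces, however, a wrong candidate can be detected. Its spectrum nearly vanishes at the wrong frequencies, and the division produces spikes there. A coherent filter could produce such spikes, but a filter with a spread-out spectrum cannot. Our main result measures the ambiguity that is left. We also show that the convex program keeps an error of constant size with one input, even when the unavoidable error tends to zero.

### 1.2 Connections with existing work

Exact recovery has been studied under two kinds of hypotheses.

- With one input, Ahmed, Recht and Romberg [4] confine the filter to a known subspace of dimension at most $L/\mathrm{polylog}\,L$. Li, Lee and Bresler [5] give sharp identifiability conditions under subspace or sparsity constraints.
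- Without a known subspace for the filter, several inputs are used. Ahmed, Cosse and Demanet [2] state the scalings $L\gtrsim K$, $N\gtrsim1$ up to logarithms. Ahmed and Demanet [3] treat sparse filters with $N\gtrsim\log^2(LN)$. Ling and Strohmer [6] solve related problems by least squares.

These results concern identifiable models. Ours is closer to the statistical literature.

- Levin et al. [7] observed that estimating the smaller unknown alone can succeed where joint estimation fails. They integrate the larger unknown against a prior. Here it is deterministic, a sequence of incidental parameters in the sense of Neyman and Scott [8].
- The closest work is by Baby, Das, Nagaraj and Netrapalli [9]. For real Gaussian designs with i.i.d. Gaussian multiplicative noise, they obtain fast rates for heteroscedastic regression and phase retrieval, with a regression lower bound matching up to logarithms. They refine a spectral estimate by emphasizing small inner products above a cutoff, and we use the same idea. Our design is complex, which changes the rate. Our multipliers are deterministic and must themselves be estimated, and we obtain the constant.
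- Truncated spectral estimates are standard in phase retrieval [10]. Their usual analysis, followed by division, gives bounds larger than ours by a factor of order $\log(1/\kappa)$.
- The duality between minimax variance and least Fisher information is due to Huber [11]. Minimizing Fisher information through a Dirichlet eigenvalue problem appears in Bickel [12]. Our lower bound adapts the van Trees argument of Gill and Levit [13], which Gao and Zhang [14] used to find the minimax constant in phase synchronization.

Section 1.3 fixes the notation and Section 1.4 states the results. Section 2 proves the main theorem from four lemmas, which are established in Section 3. Section 4 contains the applications and Section 5 some open questions.

### 1.3 Problem formulation

Let $\mathbf C\in\mathbb R^{L\times K}$ have i.i.d. $\mathcal N(0,1/L)$ entries and let $y=h*\mathbf Cm$. Write $\hat v=Fv$ for the unitary discrete Fourier transform and $c_\ell^T$ for row $\ell$ of $\sqrt L\,F\mathbf C$. Then
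$$\hat y_\ell=\hat h_\ell\,c_\ell^Tm,\qquad \ell\in\mathbb Z/L\mathbb Z. \tag{1}$$
For $\ell\in\Omega=\{1,\dots,\lfloor (L-1)/2\rfloor\}$, the $c_\ell$ are independent, with independent $\mathcal N(0,\mathrm{Id}/2)$ real and imaginary parts, and $c_{-\ell}=\bar c_\ell$. At the self-conjugate frequencies ($0$, and $L/2$ if $L$ is even), the $c_\ell$ are real standard Gaussian vectors independent of the others.

The coherence of the filter is
$$\mu_h^2=L\max_\ell|\hat h_\ell|^2/\|h\|^2 .$$
We consider the minimax risks
$$R_X=\inf_{\tilde X}\sup_{h,m}\ \mathbb E\,\frac{\|\tilde X-hm^T\|_F^2}{\|hm^T\|_F^2},\qquad R_m=\inf_{\tilde m}\sup_{h,m}\ \mathbb E\sin^2\angle(\tilde m,m).$$
The suprema run over deterministic nonzero $h\in\mathbb R^L$ and $m\in\mathbb R^K$ with $\mu_h\le\mu$. As in [1], the pair is thus fixed before $\mathbf C$ is drawn. The infima run over all measurable, possibly randomized, functions of $(\mathbf C,y)$, which may depend on $\mu$.

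### 1.4 Main result

Let $j_\nu$ be the first positive zero of $J_\nu$, and set
$$\kappa=\frac{(K-1)\mu^2}{L},\qquad \Lambda(\mu)=\sup_{\nu\ge0}\big(j_\nu^2-\mu^2\nu^2\big).$$

**Theorem 1.** *For every $\mu_0>1$ and $\varepsilon\in(0,1)$ there is $\kappa_0>0$ such that, whenever $K\ge2$, $\mu\ge\mu_0$ and $\kappa\le\kappa_0$,*
$$(1-\varepsilon)\frac{\kappa}{\Lambda(\mu)}\le R_X\le(1+\varepsilon)\frac{\kappa}{\Lambda(\mu)},$$
$$(1-\varepsilon)\frac{\kappa}{\Lambda(\mu)\log(1/\kappa)}\le R_m\le(1+\varepsilon)\frac{\kappa}{\Lambda(\mu)\log(1/\kappa)}.$$
*The upper bounds are attained by a randomized estimator using polynomially many arithmetic operations, eigenvector computations and evaluations of fixed scalar functions.*

No other relation between $K$, $L$ and $\mu$ is required. The function $\Lambda$ decreases to $j_0^2=5.783\ldots$ as $\mu\to\infty$. The excluded endpoints are different problems: $K=1$ is ordinary deconvolution, and $\mu=1$ is phase retrieval.

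**Corollary 1.** *Let $K\ge2$ and $\mu\ge\mu_0>1$.*

*(i) If $L\ge L_0(\mu_0)$, then $R_X\asymp\min\{1,K\mu^2/L\}$, with constants depending only on $\mu_0$.*

*(ii) Suppose $L\ge4K\mu^2$. For any number $N$ of inputs with independent Gaussian subspaces, the minimax risk for $hm^T$ over $\mu_h\le\mu$ and all nonzero $m=(m_1,\dots,m_N)$ equals $R_X$.*

Thus $R_X$ is exactly the price of deleting the hypothesis on $N/\mu_m^2$ from [1]. The program of [1] does not attain it.

**Proposition 1.** *Let $N=1$, $K\ge2$ and $L/\mu_h^2\ge400$. With probability at least $1-e^{-\gamma L/\mu_h^2}$, where $\gamma>0$ is absolute, every minimizer of $\|X\|_*$ subject to $(FXc_\ell)_\ell=\hat y_\ell$ for all $\ell$ satisfies $\|X-hm^T\|_F\ge0.02\,\|hm^T\|_F$.*

## 2 Proof of Theorem 1

We first extract two functions from the Bessel equation. One defines the estimator (Section 2.2) and the other defines a hard ensemble of filters (Section 2.3).

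### 2.1 Tail bounds and the constant $\Lambda$

Throughout,
$$d=K-1,\qquad M=L/\mu^2=d/\kappa,\qquad \Gamma=\log(1/\kappa),\qquad \tau=\kappa/\Gamma .$$
We take $\kappa$ small. The symbol $o(1)$ refers to $\kappa\to0$. Both it and the constants in $\lesssim$ and $O(\cdot)$ are uniform in $L,K,\mu,h,m$, but may depend on the parameters declared fixed.

We use Bernstein's inequality [15, Theorem 2.10]. If the real variables $U_i$ are independent and $\sum_i\mathbb E|U_i|^p\le p!\,vb^{p-2}/2$ for all integers $p\ge2$, then
$$\mathbb P\Big(\Big|\sum_i(U_i-\mathbb EU_i)\Big|\ge\sqrt{2vt}+bt\Big)\le2e^{-t}. \tag{2}$$
Since $M\ge e^\Gamma$, the choice $t=2\Gamma$ shows that
$$v\lesssim M,\ b\lesssim1\quad\Longrightarrow\quad\mathbb P\Big(\Big|\sum_i(U_i-\mathbb EU_i)\Big|\ge M/\Gamma\Big)\le2\kappa^2. \tag{3}$$

**Lemma 1.** *(a) $\Lambda$ is finite, continuous and nonincreasing on $(1,\infty)$, with limit $j_0^2$ at infinity.*

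*(b) For $\nu\ge0$ and $0<\lambda<j_\nu$, there is a smooth function $\phi$ on $[0,\infty)$, constant on $[2,\infty)$, with*
$$2q\phi'(q)-\phi(q)^2=\lambda^2q-\nu^2,\qquad 0\le q\le1. \tag{4}$$

*(c) For $\mu_1>1$ and $\varepsilon_1>0$, there is a real $\psi\in C_c^\infty((-\infty,0))$ with $\int\psi^2=1$ and*
$$a:=\int e^{2u}\psi(u)^2du>\mu_1^{-2},\qquad I:=\int\psi'(u)^2du\le(1+\varepsilon_1)\frac{\Lambda(\mu_1)}{\mu_1^2}.$$

### 2.2 The estimator

Fix $\nu,\lambda,\phi$ as in Lemma 1(b) and fix $\eta\in(0,1/3)$. We consider the values of $\mu$ for which
$$\Lambda_0:=(1-3\eta)\lambda^2-\mu^2\nu^2\ge1 .$$
Let $\Omega'$ be $\Omega$ with at most one element removed. The following procedure uses only the frequencies in $\Omega'$. If a denominator vanishes, it returns an arbitrary unit vector.

1. *Scale.* Assign each $\ell\in\Omega'$ independently to $\Omega_0,\Omega_1,\Omega_2$ with probabilities $\eta,\eta,1-2\eta$. Set
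$$\tilde s=\frac{2(1+\eta)}{\eta M}\sum_{\ell\in\Omega_0}|\hat y_\ell|^2,\qquad t_\ell=|\hat y_\ell|^2/\tilde s .$$

2. *Initialization.* Let $m_0$ be a unit eigenvector for the largest eigenvalue of
$$W=\sum_{\ell\in\Omega_1}\min(t_\ell,1)\,\big(\operatorname{Re}(c_\ell c_\ell^*)-\mathrm{Id}\big).$$

3. *Correction.* Let $P=\mathrm{Id}-m_0m_0^T$. For $\ell\in\Omega_2$ set
$$g_\ell=c_\ell^Tm_0,\qquad\zeta_\ell=Pc_\ell/g_\ell,\qquad q_\ell=t_\ell/|g_\ell|^2,\qquad\iota_\ell=\mathbf 1\{\kappa\le|g_\ell|^2\le1\}.$$
With $p_0=e^{-\kappa}-e^{-1}$, compute
$$S=\sum_{\ell\in\Omega_2}\iota_\ell\,\phi(q_\ell)\operatorname{Re}\zeta_\ell,\qquad\tilde B=\frac1{p_0}\sum_{\ell\in\Omega_2}\iota_\ell\,q_\ell\phi'(q_\ell),\qquad\tilde w=\frac{S}{\Gamma\tilde B}.$$
Return $(m_0+\tilde w)/\|m_0+\tilde w\|$.

**Lemma 2.** *If $\mu_h\le\mu$, the output $\tilde m$ satisfies*
$$\mathbb E\min_\pm\Big\|\tilde m\pm\frac m{\|m\|}\Big\|^2\le(1+o(1))\frac{\kappa}{\Lambda_0\Gamma}.$$

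From now on $\tilde m$ denotes the output for $\Omega'=\Omega$. For $\ell\in\Omega$, let $\tilde m^{(\ell)}$ be the output for $\Omega\setminus\{\ell\}$. At a self-conjugate frequency let $\tilde m^{(\ell)}=\tilde m$. In both cases $\tilde m^{(\ell)}$ is independent of $c_\ell$. Put
$$k_\ell=\frac{\hat y_\ell}{c_\ell^T\tilde m^{(\ell)}}\,\mathbf 1\{|c_\ell^T\tilde m^{(\ell)}|^2\ge\tau\},\qquad\omega_\ell=\operatorname{sign}\langle\tilde m^{(\ell)},\tilde m\rangle,$$
with $\operatorname{sign}0=1$. Let $\tilde h$ be the real vector whose Fourier coefficients at these frequencies are $\omega_\ell k_\ell$.

**Lemma 3.** *If $\mu_h\le\mu$, then $\mathbb E\|\tilde h\tilde m^T-hm^T\|_F^2\le(1+o(1))\,(\kappa/\Lambda_0)\,\|hm^T\|_F^2$.*

### 2.3 The least favourable ensemble

Fix $\mu_1,\varepsilon_1,\psi$ as in Lemma 1(c), and suppose $\mu\ge\mu_1$. Let $T=\lfloor\mu_1^2M/2\rfloor-1$, so that $T\le|\Omega|$. We draw $h$ and $m$ independently of each other and of $\mathbf C$.

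- For $1\le\ell\le T$, let $\hat h_\ell=e^{u_\ell+i\vartheta_\ell}$, where $u_\ell$ has density $\psi^2$, $\vartheta_\ell$ is uniform on $[0,2\pi)$, and all are independent. Let $\hat h_{-\ell}$ be the conjugate of $\hat h_\ell$. The other coefficients vanish.
- Let $m=(1,\theta)$ with $\theta\in\mathbb R^d$. The variables $\sqrt M\theta_i$ are i.i.d. with density $f^2$, for a fixed $f\in C_c^\infty((-1,1))$. In particular $\|\theta\|^2\le\kappa$.

**Lemma 4.** *Under this ensemble, all bounded, possibly randomized, estimators $\tilde\theta$ and $\tilde H$ satisfy*
$$\mathbb E\|\tilde\theta-\theta\|^2\ge(1-o(1))\frac{d}{2TI\Gamma},\qquad\mathbb E|\tilde H-\hat h_\ell|^2\ge(1-o(1))\frac{ad}{2TI}\quad(1\le\ell\le T),$$
*where $o(1)$ does not depend on the estimator.*

Let $\mathcal E$ be the event $|\|h\|^2-2Ta|\le M/\Gamma$. By (3), $\mathbb P(\mathcal E^c)\le2\kappa^2$. Since $a\mu_1^2>1$, on $\mathcal E$ we have $\|h\|^2\ge M$. Together with $|\hat h_\ell|\le1$, this gives $\mu_h\le\mu$.

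Consider any real estimator $\tilde X$. Let $\tilde H_\ell$ be the $\ell$th Fourier coefficient of its first column, projected onto the unit disc. The first column of $hm^T$ is $h$, so
$$\|\tilde X-hm^T\|_F^2\ge2\sum_{\ell=1}^T|\tilde H_\ell-\hat h_\ell|^2 .$$
The right side is at most $8T$, and $\|hm^T\|_F^2\le(1+o(1))2Ta$ on $\mathcal E$. Averaging the risk over $\mathcal E$ and applying Lemma 4 gives
$$R_X\ge(1-o(1))\frac d{2TI}-O(\kappa^2)\ge\frac{(1-o(1))\,\kappa}{(1+\varepsilon_1)\Lambda(\mu_1)}. \tag{5}$$

Now consider any unit estimator $\tilde m$. Let $\tilde\theta$ consist of the last $d$ entries of the first column of $\tilde m\tilde m^T$. The corresponding entries of $mm^T/\|m\|^2$ are $\theta/\|m\|^2$, and the two projectors are at operator distance $\sin\angle(\tilde m,m)$. Hence $\|\tilde\theta-\theta\|\le\sin\angle(\tilde m,m)+\kappa^{3/2}$. Discarding $\mathcal E^c$ as before gives
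$$R_m\ge\frac{(1-o(1))\,\kappa}{(1+\varepsilon_1)\Lambda(\mu_1)\Gamma}. \tag{6}$$

### 2.4 Matching the constants

Set $\Lambda(\infty)=j_0^2$ and let $\mu_*\in[\mu_0,\infty]$. By Lemma 1(a), we can choose $(\nu,\lambda,\eta)$, with $\nu=0$ if $\mu_*=\infty$, and $(\mu_1,\varepsilon_1)$, with $1<\mu_1<\mu_*$, so that
$$\Lambda_0\ge\frac{\Lambda(\mu)}{1+\varepsilon/2}\ge1,\qquad\mu\ge\mu_1,\qquad(1+\varepsilon_1)\Lambda(\mu_1)\le(1+\varepsilon/2)\Lambda(\mu)$$
for all $\mu$ near $\mu_*$. Lemmas 2 and 3 and the bounds (5), (6) then give Theorem 1 on that neighbourhood, for $\kappa$ small enough. Finitely many neighbourhoods cover $[\mu_0,\infty]$, which proves the theorem. $\square$

## 3 Proofs of auxiliary lemmas

### 3.1 Proof of Lemma 1

We use three classical facts [16]. The zero $j_\nu$ is continuous in $\nu\ge0$. The ratio $j_\nu/\nu$ tends to $1$ as $\nu\to\infty$. The function $x^{-\nu}J_\nu(x)$ is entire in $x^2$ and positive on $[0,j_\nu)$. Bessel's equation says that $\Psi(u)=J_\nu(\lambda e^u)$ satisfies
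$$\Psi''=(\nu^2-\lambda^2e^{2u})\Psi. \tag{7}$$

(a) Finiteness follows from $j_\nu/\nu\to1$. As a supremum of nonincreasing affine functions of $\mu^2$, $\Lambda$ is nonincreasing and convex in $\mu^2$, hence continuous. As $\mu\to\infty$, the supremum over $\nu\ge\nu_0$ tends to $-\infty$ for each $\nu_0>0$. The limit of $\Lambda$ is therefore $j_0^2$.

(b) Let $\phi(q)=-\lambda\sqrt q\,J_\nu'(\lambda\sqrt q)/J_\nu(\lambda\sqrt q)$. This function is analytic near $[0,1]$, and we extend it smoothly from $[0,1]$ so that it is constant on $[2,\infty)$. For $u\le0$ we have $\phi(e^{2u})=-\Psi'(u)/\Psi(u)$. Differentiating and using (7) gives (4).

(c) For $\nu>0$, let $\psi_\nu$ be $J_\nu(j_\nu e^u)$ normalized in $L^2((-\infty,0))$. It vanishes at $0$ and decays exponentially with its derivative, so it lies in $H_0^1$. Put
$$a(\nu)=\int e^{2u}\psi_\nu^2=\frac{\int_0^1rJ_\nu(j_\nu r)^2dr}{\int_0^1r^{-1}J_\nu(j_\nu r)^2dr}.$$
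Multiplying (7) by $\psi_\nu$ and integrating gives $\int\psi_\nu'^2=j_\nu^2a(\nu)-\nu^2$.

The function $a(\nu)$ is continuous. It tends to $0$ as $\nu\downarrow0$, because its denominator diverges by Fatou's lemma. It is also at least $\nu^2/j_\nu^2$, which tends to $1$. Thus for every $\mu'>1$ some $\nu$ has $a(\nu)=\mu'^{-2}$, and then $\int\psi_\nu'^2\le\Lambda(\mu')/\mu'^2$. Take $\mu'$ slightly below $\mu_1$, approximate $\psi_\nu$ in $H^1$ by functions in $C_c^\infty((-\infty,0))$, and normalize. $\square$

### 3.2 Proof of Lemma 2

The procedure is invariant under rescaling of $y$. We may thus assume
$$\|m\|=1,\qquad\|h\|^2=M,\qquad r_\ell:=|\hat h_\ell|\le1. \tag{8}$$
Then $M/2-2\le\sum_{\Omega'}r_\ell^2\le M/2$.

#### 3.2.1 The scale

Each of the sums $\sum_{\Omega_0}|\hat y_\ell|^2$, $\sum_{\Omega_1}r_\ell^2$ and $\sum_{\Omega_2}r_\ell^2$ has independent terms indexed by $\Omega'$, with $p$th moments at most $p!\,r_\ell^2$. By (3), outside an event of probability $O(\kappa^2)$, we have $\tilde s=1+\eta+o(1)$, and the numbers $\rho_\ell=r_\ell^2/\tilde s$ satisfy
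$$\rho_\ell\le1,\qquad\sum_{\Omega'}\rho_\ell\le\frac M2,\qquad\sum_{\Omega_1}\rho_\ell\gtrsim M,\qquad\sum_{\Omega_2}\rho_\ell\ge(1-3\eta)\frac M2. \tag{9}$$
The loss is bounded, so events of probability $O(\kappa^2)$ may be discarded. We condition on the partition and on the data in $\Omega_0$, and assume (9). The $\rho_\ell$ are now deterministic, and $t_\ell=\rho_\ell|c_\ell^Tm|^2$.

#### 3.2.2 The initialization

Let $\xi$ be a standard exponential variable. Decomposing $c_\ell$ along $m$ and $m^\perp$ gives $\mathbb EW=\beta mm^T$, where integration by parts yields
$$\beta=\sum_{\Omega_1}\mathbb E[\min(\rho_\ell\xi,1)(\xi-1)]=\sum_{\Omega_1}\rho_\ell\,\mathbb E[\xi\mathbf 1\{\rho_\ell\xi<1\}]\ge(1-2/e)\sum_{\Omega_1}\rho_\ell\gtrsim M .$$
For a unit vector $v$, the terms of $v^TWv$ are $U_\ell=\min(t_\ell,1)(|c_\ell^Tv|^2-1)$. Using $\min(t,1)^p\le t$ and Cauchy–Schwarz, we get $\mathbb E|U_\ell|^p\le2^{p+1}p!\,\rho_\ell$. Apply (2) on a $1/4$-net of the sphere with at most $9^K$ points. With probability at least $1-2e^{-t}$,
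$$\|W-\mathbb EW\|\lesssim\sqrt{M(K+t)}+K+t .$$

Let $\delta=\sin\angle(m_0,m)$. The top eigenvalue of $W$ is at least $\beta-\|W-\mathbb EW\|$. Projecting the eigenvalue equation onto $m^\perp$ then gives $\beta\delta\le2\|W-\mathbb EW\|$. Consequently
$$D:=1+\delta/\sqrt\kappa\quad\text{satisfies}\quad\mathbb ED^p\lesssim1\ \text{ for every fixed }p. \tag{10}$$
We may therefore also discard the event $D>\kappa^{-1/8}$.

#### 3.2.3 The correction

Condition on $m_0$. After changing the sign of $m$ if necessary, write $m=\alpha m_0+w$, with $w\perp m_0$, $\|w\|=\delta$ and $0\le1-\alpha\le\delta^2$. Define
$$A=\sum_{\Omega_2}\phi(\rho_\ell)^2,\qquad B=\sum_{\Omega_2}\rho_\ell\phi'(\rho_\ell).$$
By (4), (9) and $|\Omega_2|\le\mu^2M/2$, we have $2B-A\ge M\Lambda_0/2$. Since $A(2B-A)\le B^2$, it follows that
$$B\ge\frac M4,\qquad\frac A{B^2}\le\frac2{M\Lambda_0}. \tag{11}$$
This step makes the bound uniform over all admissible filters.

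Fix $\ell\in\Omega_2$, drop the index and put $\xi=|g|^2$, a standard exponential variable. Given $g$, the real and imaginary parts of $\zeta$ are independent $\mathcal N(0,P/(2\xi))$ vectors. Moreover
$$q=\rho|z|^2,\qquad z=\alpha+\zeta^Tw .$$
Set $\Delta=|z-1|+|z-1|^2$. For $\kappa\le\xi\le1$, Gaussian moment bounds give
$$|q-\rho|\le2\rho\Delta,\qquad\mathbb E[\Delta^2\mid g]^{1/2}\lesssim D^2\sqrt{\kappa/\xi}. \tag{12}$$
We also have
$$\Gamma-1\le\mathbb E[\iota/\xi]\le\Gamma,\qquad\sqrt\kappa\,\mathbb E[\iota\,\xi^{-3/2}]\le2,\qquad\mathbb E[\iota\,\xi^{-1/2}]\le2. \tag{13}$$
The functions $\phi'$, $\phi^2$ and $q\phi'(q)$ are bounded and Lipschitz.

*Mean of $S$.* Gaussian integration by parts in $\operatorname{Re}\zeta$ gives
$$\mathbb E[\phi(q)\operatorname{Re}\zeta\mid g]=\frac\rho\xi\,\mathbb E[\phi'(q)\operatorname{Re}z\mid g]\;w .$$
Since $|\phi'(q)\operatorname{Re}z-\phi'(\rho)|\lesssim\Delta$, the bounds (12) and (13) yield $\mathbb ES=(\Gamma B+O(MD^2))\,w$.

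*Variance of $S$.* By (12) and Cauchy–Schwarz, for $\kappa\le\xi\le1$,
$$\mathbb E[\phi(q)^2\|\operatorname{Re}\zeta\|^2\mid g]\le\frac d{2\xi}\Big(\phi(\rho)^2+O\big(\rho D^2\sqrt{\kappa/\xi}\big)\Big).$$
By independence, $\mathbb E\|S-\mathbb ES\|^2\le d\Gamma A/2+O(dMD^2)$. In view of (11), the vector $w^\circ=S/(\Gamma B)$ satisfies
$$\mathbb E\|w^\circ-w\|^2\le\frac\kappa{\Lambda_0\Gamma}+O\Big(\frac{\kappa D^6}{\Gamma^2}\Big). \tag{14}$$

*The normalization.* Since $\mathbb E\iota=p_0$, the bounds (12) and (13) give
$$|\mathbb E\tilde B-B|\lesssim MD^2\sqrt\kappa\le M\kappa^{1/4}.$$
They also show that the terms of $\tilde B$, which are bounded, have absolute means $O(\rho_\ell)$. Thus (3) applies, and $|B/\tilde B-1|\lesssim1/\Gamma$ outside an event of probability $2\kappa^2$.

Finally, $\tilde w\perp m_0$, so normalizing $m_0+\tilde w$ is the projection onto the unit ball. This does not increase the distance to $m$. Off the discarded events,
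$$\|\tilde m-m\|\le\|\tilde w-w\|+\delta^2\le(1+O(1/\Gamma))\|w^\circ-w\|+O(\delta/\Gamma)+\delta^2 .$$
Take $L^2$ norms and use (10) and (14). $\square$

### 3.3 Proof of Lemma 3

By homogeneity we keep the normalization (8). Define
$$s=\operatorname{sign}\langle\tilde m,m\rangle,\qquad s_\ell=\operatorname{sign}\langle\tilde m^{(\ell)},m\rangle,\qquad v=s_\ell\tilde m^{(\ell)},\qquad\delta_\ell=\|v-m\|.$$
Write $m=\alpha v+w$ with $w\perp v$, so that $(1-\alpha)^2+\|w\|^2=\delta_\ell^2$. When $|c_\ell^Tv|^2\ge\tau$,
$$s_\ell k_\ell-\hat h_\ell=\hat h_\ell\Big(\alpha-1+\frac{c_\ell^Tw}{c_\ell^Tv}\Big).$$
Given $v$, the numerator and denominator are independent centered Gaussians. For $\ell\in\Omega$, the variable $|c_\ell^Tv|^2$ is standard exponential. By Lemma 2,
$$\mathbb E|s_\ell k_\ell-\hat h_\ell|^2\le r_\ell^2\Big(\tau+\big(1+\log\tfrac1\tau\big)\mathbb E\delta_\ell^2\Big)\le(1+o(1))\,r_\ell^2\,\frac\kappa{\Lambda_0}.$$
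At a self-conjugate frequency, the same computation with a real Gaussian gives $O(\sqrt\tau+\tau^{-1/2}\mathbb E\delta_\ell^2)=o(1)$. This is negligible compared with $M\kappa=d$.

It remains to align the signs. We have
$$|s\omega_\ell k_\ell-\hat h_\ell|\le|s_\ell k_\ell-\hat h_\ell|+2r_\ell\mathbf 1\{s\omega_\ell\ne s_\ell\}.$$
The last event forces $\delta_\ell\ge1/2$ or $\|s\tilde m-m\|\ge1/2$, so its probability is $O(\kappa/\Gamma)$. Minkowski's inequality and Parseval's identity give $\mathbb E\|s\tilde h-h\|^2\le(1+o(1))M\kappa/\Lambda_0$. To conclude, note that
$$\|\tilde h\tilde m^T-hm^T\|_F\le\|s\tilde h-h\|+\sqrt M\,\|s\tilde m-m\|,$$
and that the second term is of lower order in $L^2$ by Lemma 2. $\square$

### 3.4 Proof of Lemma 4

For $1\le\ell\le T$, let $b_\ell\in\mathbb C^d$ consist of the last $d$ entries of $c_\ell$. With the data held fixed, we regard
$$G_\ell=c_\ell^T(1,\theta),\qquad\xi_\ell=|G_\ell|^2,\qquad u_\ell=\log|\hat y_\ell/G_\ell|$$
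as functions of $\theta$. Given $\theta$ and $c_\ell$, the phase of $\hat y_\ell$ is uniform and independent of $\log|\hat y_\ell|$, whose density is $\psi(u_\ell)^2$. Also $\nabla\log|G_\ell|=\operatorname{Re}(b_\ell/G_\ell)$.

Given $\theta$, the variable $\xi_\ell$ is exponential with mean $\|m\|^2\in[1,1+\kappa]$. Gaussian regression gives
$$\frac{b_\ell}{G_\ell}=\frac\theta{\|m\|^2}+\frac{b_\ell'}{G_\ell}, \tag{15}$$
where $b_\ell'$ is a centered circular Gaussian vector independent of $G_\ell$. Its covariance $\mathrm{Id}-\theta\theta^T/\|m\|^2$ lies between $(1-\kappa)\mathrm{Id}$ and $\mathrm{Id}$.

Since $\mathbb E\,\xi_\ell^{-1}=\infty$, the Fisher information is infinite and the usual van Trees bound is vacuous. We will disclose the singular measurements exactly, at the cost of $o(d)$ dimensions on average.

#### 3.4.1 The oracle

Fix a smooth $\chi:[0,\infty)\to[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Let $\chi_\ell=\chi(\xi_\ell/\tau)$. Uniformly in $\theta$,
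$$\mathbb E\Big[\frac{\chi_\ell^j}{\xi_\ell}\,\Big|\,\theta\Big]=(1+o(1))\Gamma\quad(j=1,2),\qquad\mathbb E\Big[\frac{\mathbf 1\{\xi_\ell\ge\tau\}}{\xi_\ell^2}\,\Big|\,\theta\Big]\le\frac1\tau. \tag{16}$$
Given all the variables, an oracle puts each $\ell$ in a set $\mathcal R$ independently with probability $1-\chi_\ell^2$. It discloses $\mathcal R$ and the values $(G_\ell)_{\ell\in\mathcal R}$. Let $\mathcal D$ consist of this information, $(\mathbf C,y)$ and the randomness of the estimator.

The disclosed values confine $\theta$ to an affine subspace $V$ of codimension at most $2|\mathcal R|$. Let $\Pi$ be the orthogonal projector onto its direction. Since $\mathbb E|\mathcal R|\le2\tau T\lesssim d/\Gamma$,
$$\mathbb E\operatorname{tr}\Pi\ge(1-o(1))\,d. \tag{17}$$

Let $\pi$ be the prior density of $\theta$. Given $(\mathbf C,y,\mathcal R)$, the density of $\theta$ is proportional to
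$$\pi(\theta)\prod_{\ell\notin\mathcal R}\chi_\ell^2\psi(u_\ell)^2\prod_{\ell\in\mathcal R}(1-\chi_\ell^2)\psi(u_\ell)^2 .$$
The last product is constant on $V$. By Fubini's theorem, the law of $\theta$ given $\mathcal D$ has on $V$ the density
$$p\ \propto\ \pi\prod_{\ell\notin\mathcal R}\chi_\ell^2\psi(u_\ell)^2,$$
which is smooth and compactly supported. Its gradient along $V$ vanishes where $p=0$, and equals $p\,\Pi\Sigma$ elsewhere, where
$$\Sigma=\nabla\log\pi+\sum_{\ell=1}^T\sigma_\ell,\qquad\sigma_\ell=2\cdot\mathbf 1_{\ell\notin\mathcal R}\Big(\frac{2\xi_\ell\,\chi'(\xi_\ell/\tau)}{\tau\chi_\ell}-\frac{\psi'(u_\ell)}{\psi(u_\ell)}\Big)\operatorname{Re}\frac{b_\ell}{G_\ell}.$$
If $V$ is a point, then $\Pi=0$ and the integrations by parts below are trivial.

#### 3.4.2 Bound on the information

Under the joint law, $u_\ell$ is independent of $(\theta,c_\ell,\mathbf 1_{\ell\in\mathcal R})$. The variable $(\psi'/\psi)(u_\ell)$ has mean zero and second moment at most $I$. By (15), given $\theta$ and $G_\ell$, the vector $\operatorname{Re}(b_\ell/G_\ell)$ has mean $\theta/\|m\|^2$ and mean squared norm at most $\kappa+d/(2\xi_\ell)$. As $\chi'$ is supported in $[1,2]$, we obtain $\|\mathbb E[\sigma_\ell\mid\theta]\|\lesssim\tau\sqrt\kappa$ and
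$$\mathbb E[\|\sigma_\ell\|^2\mid\theta]\le4\,\mathbb E\Big[\Big(I\chi_\ell^2+O(1)\mathbf 1\{\tau\le\xi_\ell\le2\tau\}\Big)\Big(\kappa+\frac d{2\xi_\ell}\Big)\,\Big|\,\theta\Big]\le(1+o(1))\,2Id\,\Gamma .$$
The $\sigma_\ell$ are independent given $\theta$. Their means contribute $O(T^2\tau^2\kappa)=O(dM)$ to the second moment of their sum. Also $\mathbb E\|\nabla\log\pi\|^2\lesssim dM$. Both quantities are of lower order than $dM\Gamma$, so
$$\mathbb E\|\Sigma\|^2\le(1+o(1))\,\mathcal J,\qquad\mathcal J:=2TId\,\Gamma. \tag{18}$$

#### 3.4.3 The input

Integration by parts on $V$ gives $\mathbb E[\langle\tilde\theta-\theta,\Pi\Sigma\rangle\mid\mathcal D]=\operatorname{tr}\Pi$. Take expectations and apply Cauchy–Schwarz with (17) and (18). This yields $\mathbb E\|\tilde\theta-\theta\|^2\ge(1-o(1))d^2/\mathcal J$, which is the first claim.

#### 3.4.4 The filter

Fix an index $k\le T$ and run the oracle on the other indices only. Form $V$, $\Pi$ and $\Sigma$ from those indices. The bounds (17) and (18) still hold, and now $(c_k,\hat h_k)$ is independent of $(\theta,\Pi,\Sigma)$. We drop the index $k$.

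The estimator still sees $\hat y=\hat y_k$, so the posterior density $p$ on $V$ has the additional smooth factor $\psi(u)^2$. Its gradient along $V$ is $p\,\Pi(\Sigma+\sigma)$, with $\sigma=-2(\psi'/\psi)(u)\operatorname{Re}(b/G)$.

The target is $H(\theta)=\hat y/G(\theta)$, whose gradient is $-Hb/G$. Consider the smooth complex vector field tangent to $V$ given by
$$\mathbf v=\chi(\xi/\tau)\,\Pi\,\overline{\nabla H}.$$
The divergence of $(\tilde H-H)p\,\mathbf v$ integrates to zero over $V$. With the bilinear dot product, this gives
$$\mathbb E[\nabla H\cdot\mathbf v]=\mathbb E\big[(\tilde H-H)(\mathbf v\cdot\Sigma+\mathbf v\cdot\sigma+\operatorname{div}_V\mathbf v)\big]. \tag{19}$$
The estimates below show that all terms are integrable.

Under the joint law, $H=\hat h_k$ is independent of $(c_k,\theta,\Pi,\Sigma)$, with $|H|\le1$ and $\mathbb E|H|^2=a$. By (15)–(18),
$$\mathbb E[\nabla H\cdot\mathbf v]=a\,\mathbb E\big[\chi(\xi/\tau)\|\Pi b/G\|^2\big]\ge a(1-\kappa)\,\mathbb E\Big[\frac{\chi(\xi/\tau)}\xi\operatorname{tr}\Pi\Big]\ge(1-o(1))\,ad\,\Gamma,$$
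$$\mathbb E|\mathbf v\cdot\Sigma|^2\le a\,\mathbb E\big[\chi(\xi/\tau)^2(\kappa+1/\xi)\|\Sigma\|^2\big]\le(1+o(1))\,a\Gamma\mathcal J .$$
Differentiating $\mathbf v=-\chi(\xi/\tau)\,\overline{\hat y}\,\Pi\bar b/\bar G^2$ gives
$$|\mathbf v\cdot\sigma|+|\operatorname{div}_V\mathbf v|\lesssim\big(1+|(\psi'/\psi)(u)|\big)\,\mathbf 1\{\xi\ge\tau\}\,\|b/G\|^2 .$$
By (15) and (16), the second moment of the right side is $O(d^2/\tau)=O(dM\Gamma)=o(\Gamma\mathcal J)$. Cauchy–Schwarz in (19) now yields
$$\mathbb E|\tilde H-H|^2\ge(1-o(1))\frac{(ad\Gamma)^2}{a\Gamma\mathcal J}=(1-o(1))\frac{ad}{2TI}.\qquad\square$$

## 4 Applications

### 4.1 All dimensions and any number of inputs

*Proof of Corollary 1.* (i) Apply Theorem 1 with $\varepsilon=1/2$. Since $j_0^2\le\Lambda(\mu)\le\Lambda(\mu_0)$, this settles the case $\kappa\le\kappa_0$. The zero estimator always gives $R_X\le1$.

The risk $R_X$ is nondecreasing in $\mu$. It is also nondecreasing in $K$, because one can pad $m$ with zeros and $\mathbf C$ with independent Gaussian columns. Suppose $\kappa>\kappa_0$ and $L\ge\mu_0^2/\kappa_0$. Decrease $\mu$ towards $\mu_0$, and then $K$, until $\kappa\in[\kappa_0/2,\kappa_0]$. Theorem 1 then bounds $R_X$ below by a constant.

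(ii) Taking $m_2=\dots=m_N=0$ shows that the risk is at least $R_X$. Conversely, the outputs almost surely reveal which inputs vanish. If only one input is nonzero, use a single-input estimator.

If two inputs are nonzero, say $m_1$ and $m_2$, the classical cross relations [17] give exact recovery. Let $c_{\ell,n}$ be the vectors associated with $\mathbf C_n$, and consider the equations
$$\hat y_2[\ell]\,c_{\ell,1}^Tv_1=\hat y_1[\ell]\,c_{\ell,2}^Tv_2,\qquad(v_1,v_2)\in\mathbb R^{2K}.$$
They read $\hat h_\ell\,c_{\ell,1}^T(v_1m_2^T-m_1v_2^T)c_{\ell,2}=0$. When $\hat h_\ell\neq0$, a fixed pair outside the line $\mathbb R(m_1,m_2)$ violates this equation almost surely. Each new independent frequency therefore lowers the dimension of the solution space, until only that line remains.

By (8), at least $M/2-1\ge2K-1$ frequencies of $\Omega$ have $\hat h_\ell\ne0$, which is enough. Pairing $m_1$ with each nonzero input determines $m$ up to scale, and division in (1) determines $hm^T$. $\square$

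### 4.2 Nuclear norm minimization with one input

*Proof of Proposition 1.* Normalize as in (8), with $\mu=\mu_h$. Let $Q=(mm^T+\mathrm{Id}/K)/2$, which has trace one. Define the real matrix $X'$ by letting row $\ell$ of $FX'$ be $\hat y_\ell\,c_\ell^*Q/(c_\ell^*Qc_\ell)$. It is feasible, and
$$\|X'\|_*^2\le\|X'Q^{-1/2}\|_F^2\,\|Q^{1/2}\|_F^2=\sum_\ell r_\ell^2\frac{2Z_\ell}{1+Z_\ell},\qquad Z_\ell=\frac{K|c_\ell^Tm|^2}{\|c_\ell\|^2}.$$
For $\ell\in\Omega$ and $0\le t\le K$, we have $\mathbb P(Z_\ell>t)=(1-t/K)^{K-1}$. Hence $\mathbb EZ_\ell=1$ and $\mathbb E|Z_\ell-1|=2(1-1/K)^K\ge1/2$. By Cauchy–Schwarz,
$$\mathbb E\frac{2Z_\ell}{1+Z_\ell}=1-\frac12\,\mathbb E\frac{(Z_\ell-1)^2}{1+Z_\ell}\le1-\frac14\big(\mathbb E|Z_\ell-1|\big)^2\le\frac{15}{16}.$$
The self-conjugate frequencies contribute at most $4\le M/100$. Since $\sum_\ell r_\ell^4\le M$, Hoeffding's inequality gives $\|X'\|_*^2\le0.96M$ with probability at least $1-e^{-\gamma M}$. Every minimizer then has $\|X\|_F\le\|X'\|_*\le0.98\sqrt M$, whereas $\|hm^T\|_F=\sqrt M$. $\square$

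### 4.3 Rayleigh fading and blind super-resolution

For Gaussian subspaces, both applications discussed in [1] can be handled approximately with one input.

- A filter with i.i.d. centered Gaussian taps has $\mu_h^2\le2\log L$ with probability tending to one. One transmission therefore recovers channel and message, up to scale and with vanishing relative error in probability, when $L/(K\log L)\to\infty$.
- Suppose $|\hat h_\ell|$ is at least half its maximum on $n_0$ frequencies, as for an ideal or truncated Gaussian low-pass filter. Then $\mu_h^2\le4L/n_0$. Given $n_0$, one frame yields relative squared error $O(K/n_0)$, however large $L$ is. The filters of Section 2.3 are themselves low-pass, so the lower bounds persist if their cutoff $T\asymp L/\mu^2$ is known.

## 5 Conclusions and perspectives

For Gaussian subspaces, $K\ge2$ and coherence bounds bounded away from $1$, a second input is needed for exact recovery but not for consistent recovery. With one input and $L$ large, the minimax error vanishes exactly when $L/(K\mu^2)\to\infty$. Its leading constant comes from a Bessel eigenvalue problem.

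Three questions remain open here. The first is the effect of additive noise, which should erode the logarithmic gain because that gain comes from the weakest frequencies of the input. The second is the exact risk when $\kappa$ is fixed, where Corollary 1 gives only its order. The third is whether a similar result holds for the wavelet subspaces used in the imaging experiments of [1].
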